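\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\holder}[1]{\|#1\|_\frac12}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}

\title{A Search Problem With Finite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A prize lies in one of $N$ boxes with known probability density $p$, and the boxes are opened one at a time by a probabilistic automaton with $m$ states. With one state the least expected work is the H\"older norm $\|p\|_{1/2}$. With $N$ states it is the ideal work $W_I$ of the sorted search. This paper treats the memory sizes in between. For every $p$ and $m$ the least work is shown to lie between $\max(W_I,\|p\|_{1/2}/m)$ and $4W_I+5\|p\|_{1/2}/m$.

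For the $k$th Cartesian power of a fixed nonuniform density we find the asymptotic work, constant included, except when $m$ has order $\sqrt k$. Below that range the work is $\|p\|_{1/2}^k/m$. Above it the work stays at $4W_I$ (a smaller explicit multiple in the lattice case) until $\log m$ comes within $O(\sqrt k)$ of $k$ times the entropy of the square-root density. It then falls to $W_I$ along a normal distribution function.
\end{abstract}
\maketitle

\section{A Forgetful Searcher}\label{sec:1}

Exactly one of $N$ boxes holds a prize. It is box $i$ with probability $p(i)$, where $p(1)\geq\cdots\geq p(N)>0$. Each opening of a box costs one unit, and the \emph{work} of a strategy is its expected cost up to and including the successful opening.

Buck and Wiedemann \cite{BW} compare two strategies. The first takes the boxes in order and attains the \emph{ideal work} $W_I=\sum_i ip(i)$, which cannot be beaten. The second draws every box independently from the density proportional to $\sqrt p$. It is the best memoryless strategy, and its work is
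$$
\holder{p}=\Bigl(\sum_i\sqrt{p(i)}\Bigr)^2 .
$$
They prove that
\begin{equation}\label{eqn:bw}
\holder{p}/H_N\leq W_I\leq\holder{p},
\end{equation}
where $H_N$ is the $N$th harmonic number. They also show that $\holder{p}/W_I$ grows like a constant times $\sqrt k$ when $p$ is the $k$th Cartesian power of a nonuniform density.

The quantity $W_I$ is now called guesswork, after Massey \cite{Massey} and Arikan \cite{Arikan}, who proved bounds of the form \eqref{eqn:bw} for all positive moments. Memoryless guessing is studied in \cite{HS,Boztas,Botnets,MC}, where a central finding is that it attains the ideal exponential growth rate. Growth rates therefore cannot tell us what memory is worth.

The first strategy must keep its place in a list of length $N$, while the second remembers nothing. What can be done with a little memory, and how much is needed to search ideally? We measure memory as Hellman and Cover \cite{HC} did for hypothesis testing; see \cite{BOS} for a survey of that model.

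\begin{definition}
A \emph{searcher with $m$ states} consists of a set of at most $m$ states, a distribution for the initial state $s_0$, and, for each state, a distribution on pairs (box, state). At time $t=1,2,\ldots$ it draws a pair $(I_t,s_t)$ from the distribution attached to $s_{t-1}$, and opens box $I_t$. If $T_i$ is the first $t$ with $I_t=i$, its work is $\sum_i p(i)\E T_i$. The infimum of the work over all such searchers is $W_m=W_m(p)$.
\end{definition}

Tables, computation and random numbers are free. Only the information carried from one opening to the next is counted, and there is no outside clock. The next state may depend on the box just opened, so states can be spent on recording where the searcher has been. We have $W_1=\holder{p}$ and $W_N=W_I$. (The finite-state guessers of Merhav \cite{Merhav} are different. There the automaton spells out a single guess, and successive guesses are independent.)

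One lower bound is immediate.

\begin{theorem}\label{thm:1}
For every $p$ and $m$, $W_m\geq\max\bigl(W_I,\holder{p}/m\bigr)$.
\end{theorem}
\begin{proof}
Let $r(i)$ be the largest probability with which any state opens box $i$. Then $\sum_i r(i)\leq m$. Also $\Pb(T_i>t)\geq(1-r(i))^t$, so $\E T_i\geq1/r(i)$. By the Cauchy--Schwarz inequality, $\sum_i p(i)/r(i)\geq\holder{p}/m$.
\end{proof}

In Section~\ref{sec:3} we construct a searcher that comes within a factor of nine of this bound, for every $p$ and $m$. In Section~\ref{sec:4} we prove that no searcher can avoid repeating itself once it has run for much longer than its number of states. Together these results give the asymptotic value of $W_m$ for Cartesian powers in Section~\ref{sec:5}, apart from one range of $m$ in which we obtain only its order. All logarithms are natural.

\section{A Searcher With A Clock}\label{sec:2}

We need a third benchmark, which comes from Koopman's theory of search \cite{Koopman}. Imagine a searcher who knows the time but has no record of the boxes opened. If he has given box $i$ a Poisson number of openings with mean $x_i$, he has missed it with probability $e^{-x_i}$. For $\mu>0$ define
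$$
n(\mu)=\#\{i\mid p(i)>\mu\},\qquad
L(\mu)=\sum_i\log_+\frac{p(i)}{\mu},\qquad
G(\mu)=\sum_i\min(p(i),\mu),
$$
where $\log_+=\max(\log,0)$. Koopman's optimal allocation is $x_i=\log_+(p(i)/\mu)$, with $\mu$ decreasing as time goes on. It uses total effort $L(\mu)$ and fails with probability $G(\mu)$. Since $L'=-n/\mu$, its expected duration is
\begin{equation}\label{eqn:K}
K=K(p)=\int_0^\infty G(\mu)\,n(\mu)\,\frac{d\mu}{\mu}.
\end{equation}
This story is only motivation, and \eqref{eqn:K} is our definition. Write $\|\cdot\|$ for the norm in $L^2((0,\infty),d\mu)$.

\begin{lemma}\label{lemma:1}
We have $W_I=\frac12\|n\|^2+\frac12$ and
$$
K=\frac12\|L\|^2=\sum_{i,j}\min(p(i),p(j))\left(1+\frac12\left|\log\frac{p(i)}{p(j)}\right|\right).
$$
Moreover, $W_I\leq 2W_I-1\leq K\leq4W_I-2$.
\end{lemma}
\begin{proof}
The first formula follows from $W_I=\int\frac12n(n+1)\,d\mu$ and $\int n\,d\mu=1$.

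In \eqref{eqn:K} the pair $(i,j)$ contributes
$$
\int_0^{p(j)}\min(p(i),\mu)\,\frac{d\mu}\mu=\min(p(i),p(j))\left(1+\log_+\frac{p(j)}{p(i)}\right).
$$
Symmetrizing in $i$ and $j$ gives the double sum. The same sum equals $\frac12\|L\|^2$, because for $0<a\leq a'$,
$$
\int_0^\infty\log_+\frac a\mu\,\log_+\frac{a'}\mu\,d\mu=a\left(2+\log\frac{a'}a\right).
$$

Dropping the logarithms from the double sum leaves $\|n\|^2=2W_I-1$, which gives the lower bound. The upper bound is Hardy's inequality. Indeed, $L(\mu)=\int_0^\infty n(\mu e^x)\,dx$, so
$$
\|L\|\leq\|n\|\int_0^\infty e^{-x/2}\,dx=2\|n\|. \qedhere
$$
\end{proof}

The same constant 4 appears in the work of Fraigniaud, Korman and Rodeh \cite{FKR} as the limiting price paid by many searchers who do not coordinate.

\section{A Strategy In Stages}\label{sec:3}

Our searcher has no clock, but it can imitate one by moving at random through a succession of stages. This is the idea of Morris's approximate counter \cite{Morris}, and counting of this kind has been used to save memory in searching the plane \cite{LLNR}. The difficulty here is to fit the stages to $p$. A stage may end too soon, so each stage must also attend to what its predecessors have probably missed.

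Put
$$
Z=\sum_i\sqrt{p(i)},\qquad\Delta=\frac Zm,\qquad A=\frac{\holder{p}}m=m\Delta^2 .
$$
The function $x(a)=\sum_i(\sqrt{p(i)}-a)_+$ decreases continuously and strictly from $Z$ to $0$ on $[0,\sqrt{p(1)}]$. Define
$$
\sqrt{p(1)}=a_0>a_1>\cdots>a_m=0\qquad\text{by}\qquad x(a_j)=j\Delta .
$$
Starting with $f_0=p$, define for $1\leq j\leq m$
$$
y_j(i)=\bigl(\sqrt{f_{j-1}(i)}-a_j\bigr)_+,\qquad
Y_j=\sum_i y_j(i),\qquad
f_j=\min\bigl(f_{j-1},\,a_j\sqrt{f_{j-1}}\bigr).
$$

In stage $j$ the searcher draws boxes independently from the density $y_j/Y_j$. For $j<m$ the number of draws is geometric on $\{0,1,2,\ldots\}$ with mean $Y_j/a_j$, independently of everything else. Stage $m$ never ends. Geometric variables are memoryless, so this is a searcher with $m$ states, the state being the stage to which the next draw belongs.

Let
$$
B(a)=\frac{G(a^2)}a,\qquad Q=\sum_{j=1}^{m-1}Y_jB(a_j).
$$

\begin{lemma}\label{lemma:2}
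The work of the staged searcher is $\sum_{j=1}^mY_j^2+Q$. Furthermore,
$$
\Delta\leq Y_j\leq2\Delta\qquad\text{and}\qquad\sum_{j=1}^mY_j^2\leq\bigl(\sqrt A+\sqrt Q\bigr)^2 .
$$
\end{lemma}
\begin{proof}
Induction on $j<m$ shows that $f_j(i)=p(i)$ when $p(i)\leq a_j^2$, and that $f_j(i)>a_j^2$ otherwise. It follows, for $1\leq j<m$, that $y_j(i)>0$ exactly when $p(i)>a_j^2$, and that
\begin{equation}\label{eqn:f}
f_j=\min(p,a_j^2)+a_jy_j .
\end{equation}

Consider a stage whose length is geometric with mean $\ell$, and in which each draw hits a given box with probability $r$. Summing geometric series shows that the stage misses the box with probability $1/(1+\ell r)$. The expected number of draws, stopping at a hit, is $\ell/(1+\ell r)$. For box $i$ in stage $j<m$ we have
$$
\frac1{1+\ell r}=\frac1{1+y_j(i)/a_j}=\frac{f_j(i)}{f_{j-1}(i)}.
$$
Thus $f_j(i)$ is the probability that the prize is in box $i$ and is still unfound after stage $j$. By \eqref{eqn:f}, the work done in that stage is
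$$
\frac{Y_j}{a_j}\sum_if_j(i)=Y_j^2+Y_jB(a_j).
$$
The last stage has $y_m=\sqrt{f_{m-1}}$, and its work is $Y_m^2$. This proves the formula.

Now let $C_j=\sum_i(\sqrt{f_j(i)}-a_j)_+$ for $0\leq j<m$, so that $C_0=0$. The difference
$$
Y_j-C_{j-1}=\sum_i\Bigl(\min\bigl(\sqrt{f_{j-1}(i)},a_{j-1}\bigr)-a_j\Bigr)_+
$$
is unchanged when $f_{j-1}$ is replaced by $p$. It therefore equals $x(a_j)-x(a_{j-1})$, and so
\begin{equation}\label{eqn:Y}
Y_j=\Delta+C_{j-1}.
\end{equation}
For $1\leq j<m$ the $i$th term of $C_j$ is
$$
\sqrt{a_j(a_j+y_j(i))}-a_j\leq\min\Bigl(\tfrac12y_j(i),\sqrt{a_jy_j(i)}\Bigr).
$$
The first alternative gives $C_j\leq Y_j/2$, and then \eqref{eqn:Y} gives $\Delta\leq Y_j\leq2\Delta$ by induction. The second alternative and the Cauchy--Schwarz inequality give
$$
C_j^2\leq a_jn(a_j^2)Y_j\leq B(a_j)Y_j .
$$
Hence $\sum_j C_j^2\leq Q$. The last assertion follows from \eqref{eqn:Y} and the triangle inequality.
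\end{proof}

It remains to recognize $Q$ as a Riemann sum for $K$.

\begin{theorem}\label{thm:2}
For every $p$ and $m$,
$$
W_m\leq K+\frac{5\holder{p}}m .
$$
If $mK\leq\holder{p}$, then also
$$
W_m\leq\frac{\holder{p}}m\left(1+7\left(\frac{mK}{\holder{p}}\right)^{1/4}\right).
$$
\end{theorem}
\begin{proof}
Regard $B$ as a function $\beta$ of the variable $x=x(a)$. Since $dx=-n(a^2)\,da$, the substitution $\mu=a^2$ in \eqref{eqn:K} gives
$$
\int_0^Z\beta(x)\,dx=\frac K2 .
$$
The contribution of box $i$ to $B(a)+x(a)$ is $\min(\sqrt{p(i)},p(i)/a)$, which is nonincreasing in $a$. Therefore $\beta(x)+x$ is nondecreasing in $x$. For $0<\theta\leq1$ and $1\leq j<m$ we get
$$
\int_{j\Delta}^{(j+\theta)\Delta}\beta(x)\,dx\geq\theta\Delta B(a_j)-\frac{\theta^2\Delta^2}2 .
$$
These intervals are disjoint and $\beta\geq0$. Summing, and using $Y_j\leq2\Delta$, we obtain
$$
Q\leq2\Delta\sum_{j=1}^{m-1}B(a_j)\leq\frac K\theta+\theta A .
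$$

With $\theta=1$, Lemma~\ref{lemma:2} bounds the work by $4A+K+A$. If $K\leq A$, take $\theta=\sqrt{K/A}$, so that $Q\leq2\theta A$. The work is then at most
$$
A+2\sqrt{AQ}+2Q\leq A\bigl(1+2\sqrt{2\theta}+4\theta\bigr)\leq A\bigl(1+7\sqrt\theta\bigr). \qedhere
$$
\end{proof}

Combining this with Theorem~\ref{thm:1} and Lemma~\ref{lemma:1} gives the general law.

\begin{corollary}\label{cor:1}
For every $p$ and $m$,
$$
\max\left(W_I,\frac{\holder{p}}m\right)\leq W_m\leq4W_I+\frac{5\holder{p}}m .
$$
Along any sequence of problems with $mW_I/\holder{p}\to0$, we have $W_m\sim\holder{p}/m$.
\end{corollary}

So the number of states needed to come within a constant factor of the ideal work is of the order of $\holder{p}/W_I$. By \eqref{eqn:bw} this never exceeds $H_N$. In particular, $\log_2\log N+O(1)$ bits of memory always suffice for work at most $5W_I$.

The staged searcher also avoids the sorting that worried Buck and Wiedemann. Once the thresholds $a_j$ are known, $y_j(i)$ depends only on the value $p(i)$. Since $y_j\leq\sqrt p$ and $Y_j\geq Z/m$, each draw can be made by rejection from the square-root density, with at most $m$ proposals on average.

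A searcher with states to spare can begin by listing the likeliest boxes.

\begin{proposition}\label{prop:1}
If $\nu>0$ and $2n(\nu)\leq m$, then
$$
W_m\leq\frac12\int_\nu^\infty n^2\,d\mu+\frac12\int_0^\nu L^2\,d\mu+n(\nu)G(\nu)+\frac12+\frac{10\holder{p}}m .
$$
\end{proposition}
\begin{proof}
Use $M=n(\nu)$ states to open the first $M$ boxes in order. The work of doing so is
$$
\sum_i\min(i,M)p(i)\leq\int_\nu^\infty\frac{n(n+1)}2\,d\mu+M\int_0^\nu n\,d\mu
\leq\frac12\int_\nu^\infty n^2\,d\mu+\frac12+n(\nu)G(\nu).
$$
If any boxes remain, search them with a staged searcher having $m-M\geq m/2$ states. The first bound of Theorem~\ref{thm:2} is homogeneous in $p$, so it applies to the unnormalized remainder. The function $L$ of that remainder vanishes for $\mu\geq\nu$, and elsewhere it is at most the original $L$. Lemma~\ref{lemma:1} completes the proof.
\end{proof}

\section{How Much Can The Searcher Remember?}\label{sec:4}

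The staged searcher uses its states only to tell the time. It is natural to expect that further states, used to record where the search has been, would bring the work from $K$ down toward $W_I$. We show that this does not happen until the number of states is very large.

For Koopman's searcher the probabilities $u(i)$ of having missed the boxes by time $t$ satisfy $\sum_i\log(1/u(i))=t$. The next theorem says that every searcher obeys nearly the same constraint when $t$ is much larger than $m$. The reason is that the searcher keeps returning to states it has just left, and each return erases whatever it learned in between.

\begin{theorem}\label{thm:3}
For every searcher with $m$ states, every integer $t\geq1$ and every $\epsilon>0$,
$$
\sum_i\log\frac{1+\epsilon}{\Pb(T_i>t)+\epsilon}\leq t+\frac{2\sqrt{mt}}\epsilon .
$$
\end{theorem}
\begin{proof}
Let $\Pb_s$ and $\E_s$ refer to the searcher started in state $s$. Put
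$$
u_r(s,i)=\Pb_s(T_i>r),\qquad\Psi_r(s)=\sum_i\log(u_r(s,i)+\epsilon),
$$
with $u_r=1$ for $-\infty\leq r\leq0$. For $r\geq1$, conditioning on the first step gives
$$
\E_su_{r-1}(s_1,i)-u_r(s,i)=\E_s\bigl[\mathbf 1\{I_1=i\}\,u_{r-1}(s_1,i)\bigr].
$$
The logarithm lies below its tangent at $u_r(s,i)+\epsilon$. Summing over $i$, we obtain
\begin{equation}\label{eqn:step}
\E_s\Psi_{r-1}(s_1)-\Psi_r(s)\leq\E_s\frac{u_{r-1}(s_1,I_1)}{u_r(s,I_1)+\epsilon}.
\end{equation}

Let $R\in\{1,2,\ldots,\infty\}$ be the first time at which the searcher is back in state $s$. To avoid box $I_1$ at times $2,\ldots,r$, it must in particular avoid it at times $R+1,\ldots,r$. By the strong Markov property,
$$
u_{r-1}(s_1,I_1)\leq\E_s\bigl[u_{r-R}(s,I_1)\mid I_1,s_1\bigr].
$$
Since $u_{r-R}\geq u_r$, the right side of \eqref{eqn:step} is at most $1+D_r(s)/\epsilon$, where
$$
D_r(s)=\E_s\bigl[u_{r-R}(s,I_1)-u_r(s,I_1)\bigr]\in[0,1].
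$$
Apply this with $s=s_j$ and $r=t-j$, and sum over $0\leq j<t$. The left sides telescope. Using concavity once more for the random initial state, we get
$$
\sum_i\log\frac{1+\epsilon}{\Pb(T_i>t)+\epsilon}\leq\E\Psi_0(s_t)-\E\Psi_t(s_0)\leq t+\frac1\epsilon\sum_{j=0}^{t-1}\E D_{t-j}(s_j).
$$

We must show that the last sum is at most $2\sqrt{mt}$. This is clear if $m\geq t$. Otherwise let $\theta=\sqrt{m/t}$, and let $\ell_s$ be the largest $\ell\in\{1,\ldots,t\}$ with $\Pb_s(R\geq\ell)\geq\theta$. This choice has two consequences.

First, in any $\ell_s$ consecutive times, each visit to $s$ is the last one with conditional probability at least $\theta$. The expected number of visits during those times is therefore at most $1/\theta$.

Second, for $1\leq r\leq t$,
$$
D_r(s)\leq\theta+\E_s\bigl[u_{r-\ell_s}(s,I_1)-u_r(s,I_1)\bigr].
$$
If $\ell_s<t$ this holds because $\Pb_s(R>\ell_s)<\theta$. If $\ell_s=t$ it holds because $u_{r-\ell_s}=1$.

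Write $d_s(v)=\E_s[u_{v-1}(s,I_1)-u_v(s,I_1)]$. These numbers are nonnegative, and their sum over all integers $v$ is at most 1. The last display becomes
$$
D_r(s)\leq\theta+\sum_{r-\ell_s<v\leq r}d_s(v).
$$
Consequently,
\begin{align*}
\sum_{j=0}^{t-1}\E D_{t-j}(s_j)
&\leq\theta t+\sum_s\sum_vd_s(v)\,\E\,\#\{0\leq j<t\mid s_j=s,\ v\leq t-j<v+\ell_s\}\\
&\leq\theta t+\frac m\theta=2\sqrt{mt}. \qedhere
\end{align*}
\end{proof}

To turn this into a bound on the work we use a truncated form of $L$. For $0<\epsilon<1$ let
$$
L_\epsilon(\mu)=\sum_i\min\left(\log_+\frac{p(i)}\mu,\ \log\frac1\epsilon\right)=L(\mu)-L(\mu/\epsilon).
$$

\begin{proposition}\label{prop:2}
Let $0<\epsilon<1$ and $t_0=4m/\epsilon^4$. Then
$$
W_m\geq\frac12\int_{\{n\leq t_0\}}n^2\,d\mu+\frac1{2(1+\epsilon)}\int_0^\infty(L_\epsilon-2t_0)_+^2\,d\mu .
$$
\end{proposition}
\begin{proof}
Fix a searcher. For real $t\geq0$ write $u(i)=\Pb(T_i>t)$ and $F(t)=\sum_ip(i)u(i)$. The work is $\int_0^\infty F(t)\,dt$.

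At most $t$ boxes have been opened by time $t$, so
$$
F(t)=\int_0^\infty\sum_{p(i)>\mu}u(i)\,d\mu\geq\int_0^\infty(n(\mu)-t)_+\,d\mu .
$$
The integral of this over $0\leq t\leq t_0$ is at least the first term in the proposition.

For $t\geq t_0$ put
$$
x_i=\log\frac{1+\epsilon}{u(i)+\epsilon}\geq0 .
$$
Theorem~\ref{thm:3}, applied at $\lfloor t\rfloor$, gives $\sum_ix_i\leq(1+\epsilon)t$. Also $u(i)\geq(e^{-x_i}-\epsilon)_+$. Computing in two ways the area of the region
$$
\{(y,\mu)\mid x_i<y<\log(1/\epsilon),\ 0<\mu<p(i)e^{-y}\},
$$
we find that
$$
p(i)(e^{-x_i}-\epsilon)_+=\int_0^\infty\left(\min\Bigl(\log_+\frac{p(i)}\mu,\log\frac1\epsilon\Bigr)-x_i\right)_+d\mu .
$$
A sum of positive parts is at least the positive part of the sum. Hence
$$
F(t)\geq\int_0^\infty\bigl(L_\epsilon(\mu)-(1+\epsilon)t\bigr)_+\,d\mu .
$$
The integral of this over $t\geq t_0$ is at least the second term.
\end{proof}

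The resulting bound depends on $m$ only through the share of the ideal work that is due to the $m$ likeliest boxes.

\begin{theorem}\label{thm:4}
Let $\eta=W_I^{-1}\sum_{i\leq m}ip(i)$. Then
$$
(1-19\eta^{1/18})K\leq W_m\leq K+\frac{5\holder{p}}m .
$$
In particular, $W_m\sim K$ along any sequence of problems for which $\eta\to0$ and $mW_I/\holder{p}\to\infty$.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:2}. For the lower bound put $\delta=\eta^{1/18}$. We may assume that $\delta<1/19$. Apply Proposition~\ref{prop:2} with $\epsilon=\delta^2$.

Since $\|L(\cdot/\epsilon)\|=\delta\|L\|$, we have $\|L_\epsilon\|\geq(1-\delta)\sqrt{2K}$. Since $L_\epsilon\leq n\log(1/\epsilon)$, we have
$$
\min(L_\epsilon,2t_0)\leq8\epsilon^{-4}\min(n,m).
$$
Finally,
$$
\|\min(n,m)\|^2=\sum_{i\leq m}(2i-1)p(i)\leq2\eta W_I\leq2\eta K .
$$
Together these give
$$
\|(L_\epsilon-2t_0)_+\|\geq\|L_\epsilon\|-\|\min(L_\epsilon,2t_0)\|\geq(1-9\delta)\sqrt{2K}.
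$$
Therefore $W_m\geq(1-9\delta)^2K/(1+\delta^2)\geq(1-19\delta)K$.
\end{proof}

For the uniform density, $K=N=W_1$. Buck and Wiedemann showed that about half of the work of the best memoryless strategy goes to boxes already opened. Theorem~\ref{thm:4} shows that, for this density, no searcher with $o(N)$ states can save more than $o(N)$ openings.

We can also extend their sharp bound $W_1/W_I\leq H_N$ to larger memories.

\begin{corollary}\label{cor:2}
Let $\rho(N,m)$ be the supremum of $W_m/W_I$ over all densities on $N$ boxes, and let $N\to\infty$.
\begin{enumerate}
\item If $m=o(\log N)$, then $\rho(N,m)\sim(\log N)/m$.
\item If $m/\log N\to\infty$ and $m=o(N)$, then $\rho(N,m)\to4$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:2} gives $W_m\leq\max(6K,\,A+7A^{3/4}K^{1/4})$ and $W_m\leq K+5A$. Here $K\leq4W_I$, and $A\leq H_NW_I/m$ by \eqref{eqn:bw}. This proves both upper bounds.

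For the lower bound in (1), take $p(i)$ proportional to $i^{-2}$. Then $\holder{p}=H_NW_I$, and Theorem~\ref{thm:1} applies.

For (2), take $p(i)=\max(i,m)^{-2}$, omitting a normalization that affects none of the ratios. Then $W_I=\log(N/m)+O(1)$. The first $m$ boxes contribute at most 1, so $\eta\to0$. For $m<x\leq N$ we have $n(x^{-2})\geq(1-1/m)x$, and hence
$$
L(x^{-2})=2\int_0^xn(y^{-2})\,\frac{dy}y\geq2(1-1/m)(x-m).
$$
By Lemma~\ref{lemma:1},
$$
K\geq4(1-1/m)^2\int_m^N\frac{(x-m)^2}{x^3}\,dx=(4+o(1))\log\frac Nm .
$$
Now apply Theorem~\ref{thm:4}.
\end{proof}

\section{Cartesian Powers}\label{sec:5}

Fix a nonuniform density $p$. Its $k$th Cartesian power $p^{\times k}$ gives the box $(i_1,\ldots,i_k)$ probability $p(i_1)\cdots p(i_k)$. In this section $n,L,L_\epsilon,G,K,W_I$ and $W_m$ all refer to $p^{\times k}$, while $Z=\sum_i\sqrt{p(i)}>1$ refers to $p$. Thus $\holder{p^{\times k}}=Z^{2k}$.

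As in \cite{BW}, we tilt to the square-root density $q=\sqrt p/Z$. Let $X=\log p(i)$ with $i$ drawn from $q$, and let $S_k$ be a sum of $k$ independent copies of $X$. Put
$$
\sigma^2=2\operatorname{Var}X>0,\qquad h=-\sum_iq(i)\log q(i)=\log Z-\tfrac12\E X .
$$
This $\sigma$ is the one used in \cite{BW}. We are in the \emph{lattice case} if the numbers $\log(p(i)/p(j))$ generate a group $b\mathbf Z$ with $b>0$, and otherwise in the \emph{non-lattice case}.

Each of our functions is an expectation involving $S_k$. Define
$$
g_0(x)=\mathbf 1\{x>0\}e^{-x/2},\qquad g_1(x)=x_+e^{-x/2},\qquad
g_\epsilon(x)=\min\bigl(x_+,\log(1/\epsilon)\bigr)e^{-x/2},
$$
the last for $0<\epsilon<1$. A box of probability $e^x$ has probability $e^{x/2}/Z^k$ under $q^{\times k}$, so
\begin{equation}\label{eqn:tilt}
\begin{aligned}
e^{y/2}n(e^y)&=Z^k\,\E g_0(S_k-y),&\quad e^{y/2}L(e^y)&=Z^k\,\E g_1(S_k-y),\\
e^{y/2}L_\epsilon(e^y)&=Z^k\,\E g_\epsilon(S_k-y),&\quad e^{-y/2}G(e^y)&=Z^k\,\E e^{-|S_k-y|/2}.
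\end{aligned}
\end{equation}

Let $\varphi_k$ be the normal density with the mean and variance of $S_k$, and let $\Phi$ be the standard normal distribution function. We use two local limit theorems. In the non-lattice case, for each bounded interval $J$,
$$
\Pb(S_k-y\in J)=|J|\,\varphi_k(y)+o(k^{-1/2})
$$
uniformly in real $y$ (Stone \cite{Stone}). In the lattice case,
$$
\Pb(S_k=y)=b\,\varphi_k(y)+o(k^{-1/2})
$$
uniformly for $y\in k\log p(1)+b\mathbf Z$ (Gnedenko; see \cite[\S49]{GK}).

For a function $g$, let $\bar g(y)$ be the constant $\int g$ in the non-lattice case, and the periodic function $b\sum_{j\in\mathbf Z}g(jb-y)$ in the lattice case. Let $c(g)$ be the mean value of $\bar g^2$. Finally, put
$$
y_k(z)=k\,\E X-\tfrac12z\sigma\sqrt k .
$$

\begin{lemma}\label{lemma:3}
Suppose that $g\geq0$ is continuous apart from a possible jump at $0$, and that $g(x)=O(e^{-|x|/4})$. Then, uniformly in $y$,
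\begin{equation}\label{eqn:llt}
\E g(S_k-y)=\varphi_k(y)\,\bar g\bigl(y-k\log p(1)\bigr)+o(k^{-1/2}).
\end{equation}
For each fixed $z\in(-\infty,\infty]$,
\begin{equation}\label{eqn:sq}
\int_{y_k(z)}^\infty\bigl(\E g(S_k-y)\bigr)^2\,dy=\frac{c(g)\Phi(z)+o(1)}{\sigma\sqrt{2\pi k}} .
\end{equation}
\end{lemma}
\begin{proof}
By the local limit theorems, every interval of unit length contains $S_k$ with probability $O(k^{-1/2})$, uniformly. So the part of $g$ outside $[-r,r]$ contributes $O(e^{-r/4}k^{-1/2})$ to either side of \eqref{eqn:llt}. On $[-r,r]$, approximate $g$ from above and below by step functions in the non-lattice case. In the lattice case, sum over the lattice points and use $\sup|\varphi_k'|=O(1/k)$. Letting $r\to\infty$ proves \eqref{eqn:llt}.

Both $\E g(S_k-y)$ and the main term of \eqref{eqn:llt} have bounded integrals in $y$. Replacing one by the other therefore changes the left side of \eqref{eqn:sq} by $o(k^{-1/2})$. The total variation of $\varphi_k^2$ is $O(1/k)$, so we may then replace the periodic factor $\bar g^2$ by its mean. Finally, $\varphi_k^2$ is $1/(\sigma\sqrt{2\pi k})$ times a normal density with mean $k\,\E X$ and standard deviation $\sigma\sqrt k/2$.
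\end{proof}

If $r_g(x)=\int g(u)g(u+x)\,du$, then $c(g)$ is $\int r_g$ in the non-lattice case and $b\sum_jr_g(jb)$ in the lattice case. We have
$$
r_{g_0}(x)=e^{-|x|/2},\qquad r_{g_1}(x)=(2+|x|)e^{-|x|/2}.
$$
Integrating, or summing geometric series, gives $c(g_0)=4$ or $b\coth(b/4)$ respectively, and
\begin{equation}\label{eqn:gamma}
\gamma=\frac{c(g_1)}{c(g_0)}=
\begin{cases}
4&\text{in the non-lattice case,}\\[4pt]
2+\dfrac b{\sinh(b/2)}&\text{in the lattice case.}
\end{cases}
\end{equation}
Now use Lemma~\ref{lemma:1} with $\mu=e^y$, together with \eqref{eqn:tilt} and \eqref{eqn:sq} at $z=\infty$. The result is
\begin{equation}\label{eqn:WK}
W_I\sim\frac{c(g_0)\holder{p}^k}{2\sigma\sqrt{2\pi k}},\qquad K\sim\gamma W_I .
\end{equation}
The first of these is Theorem 9 of \cite{BW}. We can now give its counterpart for finite memory.

\begin{theorem}\label{thm:5}
Let $p$ be a fixed nonuniform density, let $m=m(k)$ be any sequence of positive integers, and let $k\to\infty$.
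\begin{enumerate}
\item If $m/\sqrt k\to0$, then
$$
W_m(p^{\times k})\sim\frac{\holder{p}^k}m .
$$
\item If $m/\sqrt k$ is bounded away from $0$, then $W_m(p^{\times k})/W_I(p^{\times k})$ is bounded.
\item If $m/\sqrt k\to\infty$, then
$$
\frac{W_m(p^{\times k})}{W_I(p^{\times k})}=\gamma-(\gamma-1)\,\Phi\!\left(\frac{4(\log m-kh)}{\sigma\sqrt k}\right)+o(1),
$$
where $\gamma$ is given by \eqref{eqn:gamma} and $h$ is the entropy of the square-root density.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eqn:WK}, the ratio $\holder{p}^k/W_I$ has order $\sqrt k$. So (1) and (2) follow from Corollary~\ref{cor:1}.

For (3), we may pass to a subsequence on which $4(\log m-kh)/(\sigma\sqrt k)$ tends to a limit $z_*\in[-\infty,\infty]$. We must show that $W_m/W_I$ tends to $\Phi(z_*)+\gamma(1-\Phi(z_*))$.

The functions $\bar g_0$ and $\bar g_\epsilon$ are bounded above and bounded away from zero. Hence \eqref{eqn:tilt} and \eqref{eqn:llt} show that, for fixed $\epsilon$ and uniformly for bounded $z$, both $n(e^{y_k(z)})$ and $L_\epsilon(e^{y_k(z)})$ have the form
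\begin{equation}\label{eqn:rank}
\exp\Bigl(kh+\tfrac14z\sigma\sqrt k+O(\log k)\Bigr).
\end{equation}

We begin with the upper bound. If $z_*=-\infty$, it follows from Theorem~\ref{thm:2} and \eqref{eqn:WK}. Otherwise fix a real $z<z_*$ and put $\nu=e^{y_k(z)}$. By \eqref{eqn:rank}, $2n(\nu)\leq m$ for large $k$, so Proposition~\ref{prop:1} applies. By \eqref{eqn:sq}, its first two terms are asymptotic to $\Phi(z)W_I$ and $\gamma(1-\Phi(z))W_I$. By \eqref{eqn:tilt} and \eqref{eqn:llt},
$$
n(\nu)G(\nu)=O\bigl(\holder{p}^k/k\bigr)=o(W_I).
$$
The last two terms are also $o(W_I)$, since $W_I\to\infty$ and $m/\sqrt k\to\infty$. Letting $z$ increase to $z_*$ gives the upper bound.

For the lower bound, fix $\epsilon$ and use Proposition~\ref{prop:2}. If $z<z_*$ is real, then for large $k$ we have $n(\mu)\leq m\leq t_0$ for all $\mu\geq e^{y_k(z)}$. By \eqref{eqn:sq}, the first term of the proposition is therefore at least $(\Phi(z_*)-o(1))W_I$. This is trivially true when $z_*=-\infty$.

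Next take real numbers $z''>z'>z_*$. By \eqref{eqn:rank}, $t_0/L_\epsilon(e^y)\to0$ uniformly for $y_k(z'')\leq y\leq y_k(z')$. By \eqref{eqn:sq}, the second term of the proposition is then at least
$$
\left(\frac{c(g_\epsilon)}{(1+\epsilon)c(g_0)}\bigl(\Phi(z'')-\Phi(z')\bigr)-o(1)\right)W_I .
$$
Let $z''\to\infty$, $z'\to z_*$ and $\epsilon\to0$. Since $c(g_\epsilon)\to c(g_1)$ by monotone convergence, the second term is at least $(\gamma(1-\Phi(z_*))-o(1))W_I$. This is trivially true when $z_*=\infty$. Adding the two terms finishes the proof.
\end{proof}

When $m$ has order $\sqrt k$ we have found the order of the work but not the constant. We do not know whether a searcher that moves through its stages in one direction is asymptotically optimal there.

Outside that range the picture is complete. Slightly more than $\frac12\log_2k$ bits of memory bring the work down to $\gamma W_I$. No further asymptotic gain is possible until the memory reaches about $kh/\log2$ bits. Moreover,
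$$
h-\log\holder{p}=\sum_iq(i)\log\frac{q(i)}{p(i)}>0,
$$
so an asymptotically ideal searcher needs exponentially more states than the number of boxes it expects to open.

For example, let $p=(0.9,\,0.1)$. Then $\holder{p}=1.6$, $q=(\frac34,\frac14)$, $e^h=1.754\ldots$ and $\gamma=2+\frac34\log9=3.647\ldots$. The ideal work has order $1.6^k/\sqrt k$. The best searcher with $k$ states and the best searcher with $1.75^k$ states both do asymptotically $\gamma$ times the ideal work, while $1.76^k$ states are enough to attain it.

\end{document}
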